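# The Generalized β-model with More Graphs than Covariates — Universality, Maximum Likelihood, and Exact Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized β-model regresses $L$ graphs on $K$ graph-level covariates. For $L=K$ it splits into ordinary β-models. We show that for $L>K$, and any fixed rational covariate vectors that span and are pairwise nonparallel, it simulates logistic regression. Given $m$ binary responses and a full-rank integer design whose rows have $\ell_1$-norm at most $s$, we construct $L$ fully observed graphs on $O(ms)$ nodes with a profile log-likelihood that is exactly a multiple of the logistic log-likelihood. A second construction transfers the existence of the maximum likelihood estimate, and the estimate itself up to any prescribed loss in likelihood. Consequently, deciding existence is P-complete, and both the estimate and the facet coefficients of the degree polytope can be exponentially large. Finally, if learning with errors is hard, every polynomial-time exact conditional significance test has nearly trivial power at some alternatives where the best exact test has power nearly one. Three graphs and a linear trend suffice for all of these results.

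## I. Introduction

A network is often observed several times, on the same nodes but under changing conditions. To describe such data, Wahlström, Skog, La Rosa, Händel, and Nehorai [1] let each node parameter of the β-model depend linearly on covariates attached to the whole graph. They proposed a fixed-point iteration for the maximum likelihood (ML) estimate, derived Cramér-Rao bounds (CRBs), and constructed significance tests. They left convergence rates and other implementations for future work.

The ordinary β-model [2], [3] is far better behaved than a general logistic regression. Existence of its ML estimate is decided by inequalities of Erdős-Gallai type [4] or, in the directed case, by a connectivity test [5]. The estimate can be found by a simple iteration [3]. Its degree constraints admit explicit moves [6] and, in the directed case, polynomial-time sampling [7], which makes exact tests feasible. Recent work treats iterations for paired comparisons [8] and estimation for hypergraphs [9]. We ask how much of this good behavior survives when graph-level covariates are added.

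The closest earlier results concern other structured problems. De Loera and Onn showed that every rational polytope is a slim three-way transportation polytope [10], and deduced that Markov bases of three-way tables are arbitrarily complicated [11]. Kyng and Zhang reduced general linear systems to two-commodity Laplacian systems [12], whose matrices have the form of the Fisher information in [1] with freely chosen weights. Ding, Kyng, and Zhang reduced linear programming to two-commodity flow in nearly linear time [13]. These reductions preserve feasible sets or solutions of equations. Here the likelihood itself must be preserved, the covariates are prescribed, and every pair of nodes is measured exactly once in each graph. We borrow two devices: copying a variable around a cycle, as in [10], and freezing unwanted edges with a supporting hyperplane, as in [14].

It was noted in [1] that identifiability requires $L\ge K$. We find that the good properties above hold at $L=K$ and fail, in the worst case, at every $L>K$. Section II sets up the model and treats $L=K$. Section III shows how to simulate logistic regression when $L>K$. Section IV gives a computational barrier for exact tests, with the data drawn from the model itself. The proofs are in the appendices.

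## II. Estimation Framework

### A. The Generalized β-model

A *dyad* is a triple $(i,j,\ell)$, where $i\ne j$ are among $n$ nodes and $\ell\in\{1,\dots,L\}$ indexes the graphs. The observations are independent, with

$$
Y_{ij,\ell}\sim \mathrm{Bin}\big(N_{ij,\ell},\mathcal S(\eta_{ij,\ell})\big),\qquad \eta_{ij,\ell}=x_\ell^\top(\alpha_i+\beta_j), \tag{1}
$$

where $\mathcal S(t)=1/(1+e^{-t})$ and $\alpha_i,\beta_j\in\mathbb R^K$. We only use $N_{ij,\ell}\in\{0,1\}$, and call the design *complete* if every dyad is measured.

**Standing assumption.** The vectors $x_1,\dots,x_L$ are fixed, rational, nonzero, and pairwise nonparallel, and they span $\mathbb R^K$. Constants may depend on the covariates.

In a model with an intercept, nonparallel just means distinct. The smallest example with $L>K$ is $x_\ell=[1\;\;\ell]^\top$ for $\ell=1,2,3$. Another is the additive model for three days and three times of day, the factors in the case study of [1], which has $L=9$ and $K=5$.

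We call $\alpha_i$ the *sender point* and $-\beta_i$ the *receiver point* of node $i$. The *height* of a point $z$ in graph $\ell$ is $x_\ell^\top z$. Each logit $\eta_{ij,\ell}$ is thus a difference of heights, and is unchanged if all points are translated. We impose $\beta_n=0$ when speaking of ML estimates, CRBs, or facets.

The *margin* of a measured dyad is $(2Y_{ij,\ell}-1)\eta_{ij,\ell}$. The log-likelihood $\mathcal L(\theta)$ is the sum of $\log\mathcal S$ over the margins. A parameter vector is *separating* if all its margins are nonnegative. The likelihood attains its maximum if and only if every separating vector has all margins zero [15].

The sufficient statistic $T$ consists of the weighted degrees $\sum_{\ell,j}x_\ell Y_{ij,\ell}$ and $\sum_{\ell,j}x_\ell Y_{ji,\ell}$. A *fiber* is the set of all data with a given value of $T$. Given $T$, the data are uniform on the fiber. The *degree polytope* is the convex hull of the values of $T$.

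### B. Logistic Regression

A logistic regression is a pair $(A,y)$, where $y\in\{0,1\}^m$ and $A\in\mathbb Z^{m\times d}$ has rank $d$. Its rows $a_e^\top$ satisfy $\|a_e\|_1\le s$. With $\tilde a_e=(2y_e-1)a_e$, the log-likelihood is

$$
\mathcal L_0(\gamma)=\sum_{e=1}^m\log\mathcal S(\tilde a_e^\top\gamma). \tag{2}
$$

We write $\mathcal I_0(\gamma)$ for its Fisher information matrix. In statements about running time, $s$ is given in unary.

### C. The Case $L=K$

When $L=K$, the heights are free parameters, so (1) consists of $K$ separate directed β-models. For a complete design with $n\ge3$, three facts follow.

1. In each graph, draw an arc from sender $i$ to receiver $j$ if the edge is present, and the reverse arc otherwise. The ML estimate exists exactly when all these digraphs are strongly connected [5]. This can be decided in NC, that is, in polylogarithmic parallel time.
2. In height coordinates, the facets of the degree polytope correspond to cuts and have coefficients $0,\pm1$.
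3. The ML estimate has entries $O(n\log n)$. Indeed, consider a gap of size $t$ between consecutive fitted heights. The likelihood equations balance the residuals of the upward and downward arcs across the gap. Some upward arc has residual at least $1/2$, and each downward arc has residual at most $e^{-t}$. Hence $t\le\log(2n^2)$.

Moreover, for any design with $N_{ij,\ell}\in\{0,1\}$, every fiber can be sampled almost uniformly in polynomial time [7].

## III. Universality

### A. The Likelihood, the Fibers, and the CRB

**Theorem 1.** *Let $L>K$. From any $(A,y)$ one can construct, in polynomial time, data for a complete design on $O(ms)$ nodes, a positive integer $w=O(s)$, and a translation-invariant linear map $\Gamma$ onto $\mathbb R^d$ with the following properties.*

*(a) For every $\gamma\in\mathbb R^d$,*

$$
\sup_{\theta:\ \Gamma\theta=\gamma}\mathcal L(\theta)=w\,\mathcal L_0(\gamma). \tag{3}
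$$

*(b) The fiber of the data is in bijection with $\{y'\in\{0,1\}^m:A^\top y'=A^\top y\}$. The bijection reads off $m$ designated dyads.*

*(c) For every $\gamma$, there is a ray of parameters with $\Gamma\theta=\gamma$ along which the CRB for $\Gamma\theta$ tends to $(w\,\mathcal I_0(\gamma))^{-1}$.*

*Parts (a) and (b) remain true when only a specified set of $O(ms)$ dyads is measured, and the supremum is then attained. The theorem also holds for the undirected generalized β-model.*

The proof is given in Appendix A. By (3), any $\theta$ within $\epsilon$ of the supremum of $\mathcal L$ gives a vector $\Gamma\theta$ within $\epsilon/w$ of the supremum of $\mathcal L_0$. Thus, an algorithm that fits a linear trend to three graphs, for all designs and in time nearly linear in the number of measurements, would fit every logistic regression with bounded $s$ in nearly linear time.

### B. The ML Estimate

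For the complete design, the supremum in (3) is approached as nuisance parameters tend to infinity. One might therefore hope that the difficulty disappears when the ML estimate exists. The next result, proved in Appendix B, shows that it does not.

**Theorem 2.** *Let $L>K$, and let $b\ge1$ be an integer given in unary. From any $(A,y)$ one can construct, in NC, a linear map $\Gamma$ and data for a complete design on $O(ms\log(2s)+b)$ nodes such that the ML estimate $\hat\theta$ exists if and only if the logistic ML estimate exists. In that case,*

$$
\mathcal L_0(\Gamma\hat\theta)\ge\max_\gamma\mathcal L_0(\gamma)-2^{-b}. \tag{4}
$$

### C. Existence and Implementation

Each of the three facts in Section II-C now has a counterpart, derived in Appendix C.

**Corollary 1.** *Let $L>K$ and consider complete designs.*

*(a) Deciding whether the ML estimate exists is P-complete under NC reductions.*

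*(b) For infinitely many $n$, the degree polytope has a facet all of whose integer normal vectors have norm $2^{\Omega(n)}$.*

*(c) For infinitely many $n$, there are data whose ML estimate exists and has norm $2^{\Omega(n)}$. Suppose also that the covariates are nonnegative. On these data, the fixed-point iteration of [1], started at zero and with or without damping, either falls below its initial likelihood or needs $2^{\Omega(n)}$ steps to come within distance one of the estimate.*

In particular, unless P = NC, existence cannot be decided by sorting degrees and comparing partial sums, as it is in the Erdős-Gallai criterion.

## IV. Hypothesis Testing

Consider the significance test of [1] for one additional covariate. Its values $\tilde x_1,\dots,\tilde x_L$ are fixed and rational, and are not a linear function of $x_1,\dots,x_L$. The null hypothesis is the model (1).

A test is *exact* at level $P_F\in(0,1)$ if, under the null hypothesis, its conditional false alarm probability given $T$ is always at most $P_F$. Examples are permutation tests that preserve $T$, and the Markov chain tests of Besag and Clifford [16] with any moves that preserve $T$.

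### A. Exploring a Fiber

**Corollary 2.** *Let $L>K$. For complete designs, it is NP-complete to decide whether the fiber of the given data contains a second element.*

This is also derived in Appendix C. It concerns specially chosen data, and so does not exclude an exact test that works well on data generated by the model. We turn to that question next.

### B. The Power of Exact Tests

We use the following instance of the learning with errors (LWE) assumption. Let $q$ be the least prime above $k^8$. Let $G\in\mathbb Z_q^{3k\times k}$ and $u\in\mathbb Z_q^k$ be uniform, and let $\nu$ have independent entries obtained by rounding $\mathcal N(0,k)$ variables. The assumption is that no randomized polynomial-time algorithm distinguishes $(G,Gu+\nu \bmod q)$ from a uniform pair with an advantage bounded away from zero for all large $k$. Regev showed that such an algorithm would give a polynomial-time quantum algorithm for approximating the length of the shortest vector of any lattice within a polynomial factor [17].

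An *instance* consists of a design and a rational parameter vector of the enlarged model, called the alternative. The test is given the instance as well as the data.

**Theorem 3.** *Let $L>K$, assume that LWE is hard, and fix $P_F\in(0,1)$ and $\epsilon>0$. For every randomized polynomial-time exact test, there are infinitely many instances at which its power is less than $P_F+\epsilon$, although another exact test has power greater than $1-\epsilon$. The instances can be chosen with complete designs. Alternatively, they can be chosen with $N_{ij,\ell}\in\{0,1\}$ and all measured edge probabilities in $\{1/2,\mathcal S(1)\}$.*

The proof is given in Appendix D. There is no such gap when $L=K$. In that case one can sample the fiber by [7] and rank the observed likelihood ratio among the sampled ones, at a slightly reduced level to absorb the sampling error. This gives a polynomial-time exact test whose power is within any fixed $\epsilon$ of the best.

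## V. Summary

Under the standing assumption, the generalized β-model has two regimes. With $L=K$ it inherits the existence criterion, the moderate estimates, and the efficient exact tests of the directed β-model. With $L>K$ it reproduces the likelihood and the fibers of every logistic regression with a full-rank integer design, and these properties fail, subject to the stated complexity assumptions.

The results concern worst-case designs, parameters, or data. They do not rule out fast methods for complete designs with bounded parameters, and Theorem 3 does not cover tests that are only approximately calibrated.

## Appendix A

This appendix proves Theorem 1.

*1) The nodes.* Renumber the graphs so that $x_1,\dots,x_r$ is a minimal dependent set. Then $r\ge3$, and

$$
c_1x_1+\dots+c_rx_r=0 \tag{5}
$$

for nonzero integers $c_\ell$ with greatest common divisor one and $c_1>0$. Put $\kappa=\sum_\ell|c_\ell|$, $g=2s+1$, and $w=6g\kappa$.

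For each row $e$, create a *ring* of $6g$ nodes, called *splitters* and numbered by $j$ modulo $6g$. In each of the graphs $1,\dots,r$, partition the splitters into classes as follows.

- In graph 2, the classes are the pairs $\{j,j+1\}$ of a ring with $j$ even.
- In graphs $3,\dots,r$, they are the pairs $\{j,j+1\}$ with $j$ odd.
- In graph 1, each pair $\{j,j+3g\}$ with $3\nmid j$ is a *private* class. Its members have opposite parity.
- The remaining splitters are placed, in graph 1, in $3d$ classes $(k,1),(k,2),(k,3)$, $k=1,\dots,d$. These are called *hubs* and are shared by all rings. Within ring $e$, the sums of $(-1)^j$ over the three hubs of column $k$ must be $a_{ek}$, $-2a_{ek}$, and $a_{ek}$.

The last requirement uses $2\|a_e\|_1$ of the $g$ available splitters of each parity. The rest are put in hub $(1,1)$, where their signs cancel.

Each class in graph $\ell$ receives $|c_\ell|$ new nodes, called its *collectors*. A dyad in graph $\ell$ is *active* if it goes from a splitter to a collector of that splitter's class in graph $\ell$. All other dyads are *passive*. There are $O(ms)$ nodes, and each ring has $w$ active dyads.

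An active dyad of splitter $j$ in graph $\ell$ has the sign $\sigma=(-1)^j\operatorname{sgn}c_\ell$. In ring $e$, set $Y=y_e$ if $\sigma=1$ and $Y=1-y_e$ if $\sigma=-1$. We call such a ring *pure*, with state $y_e$.

*2) An averaging identity.* Let $B_{k,i}$ be the sum of $x_1^\top\beta_v$ over the collectors $v$ of hub $(k,i)$, and define

$$
(\Gamma\theta)_k=(B_{k,1}-2B_{k,2}+B_{k,3})/w .
$$

This map is translation invariant. For every $\theta$,

$$
\frac1w\sum_{\text{active dyads of ring }e}\sigma\,\eta=a_e^\top\Gamma\theta. \tag{6}
$$

Indeed, the parameter of each splitter cancels by (5). The parameter of a collector of a non-hub class occurs once with each sign. The collectors of the hubs give the right-hand side.

Passive dyads contribute nonpositive terms to $\mathcal L$, and $\log\mathcal S$ is concave. Hence (6) gives

$$
\mathcal L(\theta)\le w\,\mathcal L_0(\Gamma\theta). \tag{7}
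$$

*3) Equal logits within each ring.* Give each class $H$ in graph $\ell$ a *level* $\lambda_H$, and give its collectors $\beta_v=\lambda_Hx_\ell/\|x_\ell\|^2$. The hub levels determine $\gamma=\Gamma\theta$.

Within ring $e$, let $h_j$ be the level of the graph-1 class of splitter $j$. Write the level of $\{j,j+1\}$ as $z_j/c_2$ in graph 2, and as $z_j/((r-2)c_\ell)$ in graph $\ell\ge3$.

We want $\sigma\eta=a_e^\top\gamma$ on every active dyad of the ring. This prescribes $x_\ell^\top\alpha_j$ for $\ell\le r$. Since (5) is the only relation among these covariates, a solution $\alpha_j$ in their span exists exactly when

$$
c_1h_j+z_{j-1}+z_j=(-1)^j\kappa\,a_e^\top\gamma . \tag{8}
$$

On an even cycle, (8) can be solved for the $z_j$, with $z_0$ arbitrary, if and only if $c_1\sum_j(-1)^jh_j=w\,a_e^\top\gamma$. This holds by the definition of $\Gamma$.

Given $\gamma$, choose the levels of the three hubs of column $k$ as

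$$
\frac{w\gamma_k}{4c_1}\,(1,-1,1). \tag{9}
$$

Set the private levels, every $z_0$, and all unused parameters to zero. We obtain a linear map $\Phi$ such that $\Gamma\Phi\gamma=\gamma$ and $\|\Phi\gamma\|_\infty=O(s^2\|\gamma\|_\infty)$. At $\Phi\gamma$, every active margin of ring $e$ equals $\tilde a_e^\top\gamma$.

*4) Freezing the passive dyads.* We construct $\theta^0$ with $\Gamma\theta^0=0$ at which all active logits vanish, while all passive logits and all heights are nonzero.

Fix a rational $\xi$ orthogonal to no covariate. For each $\ell$, fix a rational $\omega_\ell$ orthogonal to $x_\ell$ and to no other covariate. Apply step 3 with $\gamma=0$, treating the following as independent variables:

- the levels of hubs $(k,1)$ and $(k,2)$, with $\lambda_{(k,3)}=2\lambda_{(k,2)}-\lambda_{(k,1)}$;
- the private levels, and the $z_0$ of each ring;
- for each collector of a class in graph $\ell$, a multiple of $\omega_\ell$ added to its $\beta$;
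- a multiple of $\xi$ as the $\beta$ of each splitter and as the $\alpha$ of each collector;
- a common translation of all points along $\omega_1$.

All active logits vanish identically. We claim that, in each graph, the levels are distinct nonzero linear forms in these variables. This is clear in graph 1. In the other graphs, the variable $z_0$ shows that the levels are nonzero and differ between rings. Within a ring, for $j<j'$ of equal parity, (8) gives

$$
z_{j'}-z_j=\pm c_1\sum_{j<i\le j'}(-1)^ih_i .
$$

The alternating sum over the whole ring is zero, so we may replace this arc by its complement. Its length is then between $2$ and $3g$. Such an arc contains a member of a private class, and never both members. The sum therefore involves a private level, which proves the claim.

Now consider a passive dyad. If it does not go from a splitter to a collector, its logit involves a free multiple of $\xi$. If the collector belongs to a class in another graph $\ell'$, it involves a free multiple of $\omega_{\ell'}$. Otherwise, it is the difference of the levels of two distinct classes. In every case it is a nonzero form.

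Heights in graphs other than 1 involve the translation. Heights in graph 1 are negatives of levels, or involve a free multiple of $\xi$ or of some $\omega_{\ell'}$. So these are nonzero forms too.

There are $O(ms)$ variables, and the forms have coefficients $O(s)$ with bounded denominators. Clear the denominators, and substitute successive powers of an integer of size $O(s)$ that exceeds twice every coefficient. This gives $\theta^0$, with integer heights and

$$
\|\theta^0\|_\infty\le 2^{O(ms\log(2s))}. \tag{10}
$$

On each passive dyad, set $Y=1$ if its logit at $\theta^0$ is positive, and $Y=0$ otherwise.

A variant is needed in Appendix B. If $d\ge2$, we may fix the three hub levels of the last column at zero. Call the sender points of the splitters of these hubs, and the receiver points of their collectors, *special*. The argument above shows that the only new zeros are the graph-1 heights of special points and the graph-1 logits between them.

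*5) Parts (a) and (c).* Along $\Phi\gamma+t\theta^0$, the active margins are constant and the passive margins tend to $+\infty$. Together with (7), this proves (a).

Let $\mathcal I_t$ be the Fisher information along this ray. The CRB for $\Gamma\theta$ is the inverse of the quadratic form $v\mapsto\min\{u^\top\mathcal I_tu:\Gamma u=v\}$. By (6) and convexity of the square, the active dyads contribute at least $w\,v^\top\mathcal I_0(\gamma)v$. Equality holds at $u=\Phi v$, where the passive contribution tends to zero. This proves (c).

*6) Part (b).* The inner product of $\theta^0$ with $T(Y')$ equals $\sum Y'\eta(\theta^0)$. It is maximal exactly when $Y'$ agrees with $Y$ on all passive dyads. Hence all members of the fiber agree there.

Consider any two data sets $Y,Y'$ with the same $T$ that differ only on active dyads. At splitter $j$, the changes in outdegree form an integer relation among $x_1,\dots,x_r$. They therefore equal $(-1)^jt_jc_\ell$ for an integer $t_j$, and $|t_j|\le1$.

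Each collector keeps its indegree. Summing over the classes $\{j,j+1\}$ shows that $t_j$ has a common value $t_e$ on ring $e$. Summing over the hubs then gives

$$
A^\top t=0,\qquad t\in\{0,\pm1\}^m. \tag{11}
$$

If ring $e$ is pure in $Y$, then $\sigma(Y'-Y)\in\{0,1-2y_e\}$ on each of its active dyads. So either $t_e=0$ and nothing changes, or $t_e=1-2y_e$ and the ring switches to the other pure state. Conversely, switching pure rings according to a vector $t$ with $A^\top t=0$ preserves $T$ at every splitter and every collector. This proves (b).

If only the active dyads are measured, the same proofs of (a) and (b) apply, and $\Phi\gamma$ attains the supremum. For the undirected model, keep $\alpha$ for the splitters and $\beta$ for the collectors. In step 4, add one further free multiple of $\xi$ to all splitters and subtract it from all collectors. Pairs of nodes of the same type then have nonzero logits, and the rest is unchanged. ∎

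## Appendix B

This appendix proves Theorem 2.

*1) Reduction to connected covariates.* If the covariates split into two nonempty sets with independent spans, the model is a product of two smaller models. Split until this is no longer possible. Some factor has more graphs than dimensions, and we carry out the construction for that factor.

Every remaining graph is taken to be a directed $n$-cycle. The constant probability $1/(n-1)$ reproduces its degrees, so the other factors have ML estimates. We may thus assume that the covariates do not split, that is, that their matroid is connected.

*2) Two facts about the covariates.* The hyperplanes $x_\ell^\top u=0$, $\ell\ge2$, cut the affine space $x_1^\top u=1$ into regions. The number of bounded regions is Crapo's beta invariant of the matroid [18], which is positive for a connected matroid with at least two elements [19]. Take a rational $\xi$ inside a bounded region. Then $x_1^\top\xi=1$, no covariate is orthogonal to $\xi$, and

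$$
x_1^\top u=0\ \text{ and }\ (x_\ell^\top\xi)(x_\ell^\top u)\ge0\text{ for all }\ell\quad\Longrightarrow\quad u=0. \tag{12}
$$

Next, call a rational sequence $v_0=\xi,v_1,\dots,v_p$ a *ladder* if, for each $i\ge1$,

$$
\Big\{x_\ell:\ |x_\ell^\top v_i|<\max_{i'<i}|x_\ell^\top v_{i'}|\Big\}\ \text{ spans }\mathbb R^K. \tag{13}
$$

We claim that some ladder ends at $2\xi$. Let $\rho_\ell>0$ be the supremum of $|x_\ell^\top v|$ over all members of all ladders. Ladders can be concatenated, omitting the repeated $\xi$. Hence a rational $v$ ends a ladder whenever $|x_\ell^\top v|<\rho_\ell$ for all $x_\ell$ in some basis. It suffices to show that every $\rho_\ell$ is infinite.

Suppose one is finite. By connectedness, its covariate belongs to a minimal relation $\sum c'_\ell x_\ell=0$, which has at least three terms. Let $\ell_0$ minimize $|c'_\ell|\rho_\ell$ over these terms, and extend the other covariates of the relation to a basis. Choosing the heights of $v$ on that basis gives

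$$
|c'_{\ell_0}|\rho_{\ell_0}\ge\sum_{\ell\ne\ell_0}|c'_\ell|\rho_\ell\ge2|c'_{\ell_0}|\rho_{\ell_0},
$$

a contradiction. Fix a ladder with $v_p=2\xi$.

Let $P$ be an odd prime that divides no numerator or denominator of a nonzero $x_\ell^\top v_i$. There is a constant $c_0>0$ such that

$$
|z\pm2^jx_\ell^\top v_i|\ge c_0 \tag{14}
$$

for all $i,\ell$, all integers $j$, and all nonzero multiples $z$ of $P$. This is clear if the second term has modulus at most one. Otherwise, the sum is nonzero and has a bounded denominator.

*3) The construction.* Let $J=C(ms\lceil\log_2(2s)\rceil+b)$ for a large integer constant $C$, and put $\delta=2^{-J}$. We use three groups of nodes, and give each node a position.

*Anchors.* There is one node for each point $\pm2^jv_i$ with $0\le i<p$ and $-J\le j\le2J$. Both its sender and its receiver are placed there.

*Seed.* Apply Appendix A to the regression with variables $(\gamma,u_1,\dots,u_m)$, all responses equal to one, and logits

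$$
\tilde a_e^\top\gamma,\qquad \tilde a_e^\top\gamma+u_{e-1}-u_e,\qquad e=1,\dots,m, \tag{15}
$$

where $u_0=0$. Use the variant in which the hubs of $u_m$ have level zero. Place these nodes at the resulting vector $\theta^0$, multiplied by $P$.

*Main block.* Take the data of Theorem 1 for $(A,y)$. Add three nodes, called the *pin*, that form a directed triangle in every graph. The dyads between the pin and the rest of the block follow the signs of the logits at the block's own $\theta^0$, with the pin at the origin. Place all points of the block at $2^J\zeta$, where $\zeta$ is a fixed multiple of $\xi$ whose heights are nonzero multiples of $P$. The map $\Gamma$ of the theorem is that of this block.

Let $\theta^*$ be the parameter vector given by these positions. Its heights are called *nominal*, with one change: in graph 1, the special points of the three hubs of $u_m$ have nominal heights $-3\delta$, $3\delta$, and $-3\delta$.

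The dyads inside the main block and the active dyads of the seed keep their values. Every other dyad has $Y=1$ exactly when the nominal height of its sender exceeds that of its receiver.

There are $n=O(J)$ nodes. The construction uses only sums, powers, and comparisons of $O(J)$-bit numbers, so it is in NC. At $\theta^*$, every margin is at least $-6\delta$. By (10) and (14), the dyads between the main block and the other nodes have margins $\Omega(2^J)$.

*4) The logistic ML estimate does not exist.* The pointed cone $\{\gamma:\tilde a_e^\top\gamma\ge0\text{ for all }e\}$ then has an extreme ray. By Cramer's rule, this ray contains a nonzero integer vector $\gamma$ with $\|\gamma\|_\infty\le s^d$.

Put $u_e=\sum_{e'\le e}\tilde a_{e'}^\top\gamma$, so that $0\le u_e\le u_m$ and $u_m\ge1$. Rescale $(\gamma,u)$ so that (9) gives the hubs of $u_m$ the levels $3\delta(1,-1,1)$. Add the seed's vector $\Phi(\gamma,u)$ to $\theta^*$.

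The active margins of the seed are now nonnegative. The only row containing $u_m$ has logit zero, so the special points have exactly their nominal heights in graph 1. Every other height of the seed was a nonzero multiple of $P$, and has moved by $O(s^{d+2}\delta)$. For large $C$, by (14), this reverses none of the required comparisons. We have found a separating vector with some positive margin, so $\hat\theta$ does not exist.

*5) The logistic ML estimate exists.* Let $\theta$ be separating. By (6), the vector $(\gamma,u)$ read from the seed is separating for (15). Hence $\gamma=0$ and $u_m\le0$. In graph 1, the mean height of the collectors of the second hub of $u_m$ is therefore at most the mean height of those of the other two hubs.

The senders of the anchors $\pm\delta\xi$ and $\pm2\delta\xi$ lie weakly below every collector of the second hub, and weakly above every collector of the other two. So these four senders have the same height in graph 1. The receivers of $\pm\delta\xi$ lie between the senders of $\pm2\delta\xi$, and share that height.

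Among these six points, a sender and a receiver of different nodes are ordered in every graph as their nominal positions are. By (12) they coincide. Thus all six coincide, and we translate them to the origin.

Suppose that $\theta$ puts both points of the anchors $\pm v$ at the origin. Any point whose nominal height in graph $\ell$ has modulus less than $|x_\ell^\top v|$ is squeezed between them, and has height zero in that graph. By (13), induction along the scaled copies of the ladder puts every anchor at the origin. The anchors $\pm2^{2J}\xi$ then squeeze all remaining points to the origin. All margins vanish, so $\hat\theta$ exists.

*6) Accuracy.* Let $\hat\gamma$ maximize $\mathcal L_0$. Since $\mathcal L_0(\hat\gamma)\ge\mathcal L_0(0)$, its margins are at least $-m$. Take a vertex $\gamma'$ of the polyhedron

$$
\tilde a_e^\top\gamma'\ge\min(\tilde a_e^\top\hat\gamma,J),\qquad e=1,\dots,m .
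$$

Then $\|\gamma'\|_\infty\le ds^d(J+m)$ and $\mathcal L_0(\gamma')\ge\mathcal L_0(\hat\gamma)-me^{-J}$. For large $C$, the vectors $\Phi\gamma'$ and $\theta^0$ of the main block have entries of modulus at most $2^{J/4}$.

Likewise, every margin at $\hat\theta$ is at least $-Ln^2$. In each graph, the six margins of the pin are the height differences around a cycle through its six points, and they sum to zero. Hence, at $\hat\theta$, these points lie within $O(n^2)$ of a common point $o$.

Define a competitor $\tilde\theta$ as follows. Outside the main block, use $\hat\theta+\theta^*$. Inside it, use $\Phi\gamma'+2^{J/2}\theta^0$ with the pin at the origin, and translate the block by $o+2^J\zeta$. We compare $\tilde\theta$ with $\hat\theta$.

- On dyads with both nodes outside the block, $\tilde\theta$ loses at most $6Ln^2\delta$ in total, because $\log\mathcal S$ is increasing and 1-Lipschitz.
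- A dyad between the block and the outside has the same observed value as the corresponding dyad of the pin. Its margin at $\tilde\theta$ is therefore at least $\Omega(2^J)-O(n^2+2^{3J/4})\ge J$.
- The passive dyads in the block, and those joining it to the pin, also have margins at least $J$.
- The pin contributes $-6L\log2$, which is its maximum by concavity.
- The active dyads of the block contribute $w\mathcal L_0(\gamma')$ at $\tilde\theta$, and at most $w\mathcal L_0(\Gamma\hat\theta)$ at $\hat\theta$.

A dyad with margin at least $J$ costs at most $e^{-J}$. Hence $\mathcal L(\hat\theta)\ge\mathcal L(\tilde\theta)$ gives

$$
\mathcal L_0(\Gamma\hat\theta)\ge\mathcal L_0(\gamma')-O(n^22^{-J}).
$$

Since $n=O(J)$, this implies (4) for large $C$. ∎

## Appendix C

Here we derive the two corollaries.

*Corollary 1(a).* The problem is in P by linear programming. The usual encoding of Boolean circuits shows that feasibility of $Mv\ge f$, $0\le v\le1$, is P-complete when all entries are $0$ or $\pm1$ [20].

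Take the regression in $(v,t)$ whose logits are the entries of $Mv-tf$, $v$, and $t\mathbf 1-v$, with all responses one. It has full rank, and it has a nonzero separating vector exactly when the system is feasible. Now apply Theorem 2.

*Corollary 1(b).* Take the regression in which the logit $\gamma_1$ occurs with responses $1,1,0$, and each logit $\gamma_{k+1}-2\gamma_k$, $k<d$, occurs with responses $1,0$. Theorem 1 gives $n=O(d)$.

The degree polytope is a zonotope generated by the coefficient vectors of the logits. Its facet normals are the normals of the hyperplanes spanned by these generators. Let $U$ be the space of parameters at which the active logits vanish in all rings of the rows $\gamma_{k+1}-2\gamma_k$. Extend a basis chosen from the generators of those logits to a basis chosen from all generators. The dual basis then shows that $U$ is spanned by facet normals.

By (6) and the existence of $\Phi$, the image $\Gamma U$ is the line through $(1,2,\dots,2^{d-1})$. Some facet normal is therefore mapped to a nonzero point on this line. The rows of $\Gamma$ have bounded $\ell_1$-norms and bounded denominators. Hence every integer normal of that facet has norm $\Omega(2^d)$.

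*Corollary 1(c).* For the same regression, $\mathcal L_0$ is a sum of fixed strictly concave functions of $d$ independent linear forms. It is maximal at $\gamma_1=\log2$ and $\gamma_{k+1}=2\gamma_k$. For a large constant $b$, (4) thus forces $\gamma=\Gamma\hat\theta$ to satisfy $\gamma_1\ge1/2$ and $\gamma_{k+1}\ge2\gamma_k-1/4$. So $\gamma_d\ge2^{d-3}$, while $n=O(d)$.

The iteration of [1] changes the $k$th coefficient of a sender or receiver by the solution $\Delta$ of

$$
\sum_\ell x_{\ell,k}\,d_\ell=\sum_\ell x_{\ell,k}\,\mu_\ell\,e^{x_{\ell,k}\Delta},
$$

where $d_\ell$ and $\mu_\ell$ are its observed and currently expected degrees in graph $\ell$. The left-hand side is positive because the ML estimate exists. It therefore lies between a positive constant and $O(n)$. Since $\mu_\ell\le n$, we get $\Delta\ge-O(\log n)$.

As long as the likelihood is at least its value at zero, every observed edge has probability at least $e^{-Ln^2}$. Then $\mu_\ell\ge e^{-Ln^2}$ for some $\ell$ with $x_{\ell,k}>0$, and $\Delta\le O(n^2)$. Steps of this size need $2^{\Omega(n)}$ iterations to reach the estimate.

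*Corollary 2.* Membership in NP is clear. Given an exact cover problem with nonempty sets, let the rows of $A$ be the incidence vectors of the sets together with the row $-\mathbf 1^\top$, and let $y=0$. A nonzero binary $y'$ with $A^\top y'=0$ exists exactly when there is an exact cover. Delete dependent columns and apply Theorem 1(b). ∎

## Appendix D

This appendix proves Theorem 3. The minimal relations span all linear relations among the $x_\ell$. We may therefore choose (5) so that $\sum_\ell c_\ell\tilde x_\ell\ne0$. In the enlarged model, the heights of a point in graphs $1,\dots,r$ can then be prescribed freely.

*1) The instance.* Let $(G,f)$ be an LWE challenge, with entries represented in $\{0,\dots,q-1\}$. Consider the integer system

$$
v_0f-Gu-\nu-qz=0 \tag{16}
$$

in the unknowns $(v_0,u,\nu,z)$.

In the LWE case, with probability $1-o(1)$, there is a solution with $v_0=1$, $\|\nu\|_\infty\le k$, and all entries polynomially bounded. In the uniform case, the probability of a solution with $0<|v_0|\le k^5$ and $\|\nu\|_\infty\le k^5$ is at most

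$$
2k^5(2k^5+1)^{3k}q^{k}q^{-3k}=o(1).
$$

We assume below that the typical event occurs in each case.

Replace each unknown by a chain of copies, with equations making consecutive copies equal. Call the first copy the *master*. Use each later copy once in (16), with coefficient $\pm1$, so as to reproduce the original coefficients. The result is a system $\tilde A^\top v=0$ of polynomial size, in which every row of $\tilde A$ has $\ell_1$-norm at most 3. In the LWE case it has a solution $v^*$ with $v_0^*=1$ and $\|v^*\|_1\le k^{C}$, for a constant $C$.

Form $A$ by repeating row $\rho$ of $\tilde A$ a total of $M_\rho$ times. Take $M_\rho=k^5$ for the masters of $v_0$ and of the entries of $\nu$, and $M_\rho=k^{2C+1}$ otherwise. Delete dependent columns, apply Appendix A with $s=3$, and measure only the active dyads. Each ring has constant size.

Under the alternative, the active graph-1 dyads of splitter $0$ have logit one in each ring belonging to the master of $v_0$. All other active logits are zero. Let $D$ count the edges present among the dyads with logit one. On every fiber, the null and alternative distributions are related by

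$$
\mathbb P_0(Y\mid T)\propto e^{-D(Y)}\,\mathbb P_1(Y\mid T). \tag{17}
$$

*2) The uniform case.* Take $Y,Y'$ in one fiber, and let $t$ be as in (11). Summing $t$ over the repetitions of each row gives a solution of (16) with $|v_0|\le k^5$ and $\|\nu\|_\infty\le k^5$. Hence $v_0=0$, and $D(Y')-D(Y)=c_1v_0=0$. By (17) the two conditional distributions agree, so every exact test has power at most $P_F$.

*3) The LWE case.* Under $\mathbb P_1$, the rings are independent, and each of the two pure states of a ring has probability bounded away from zero. Condition on which rings are pure and on the data of the other rings.

Let $n_\rho$ count the pure rings of row $\rho$ that are in state one. These counts are independent binomial variables, and $(T,D)$ is an affine function of them. Adding $v^*$ to the counts leaves $T$ unchanged and adds $c_1$ to $D$.

A binomial variable with $M$ trials, and success probability bounded away from zero and one, is within total variation distance $O((M+1)^{-1/2})$ of its unit shift. Averaging over the conditioning, the distance between $(T,D)$ and $(T,D+c_1)$ is therefore

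$$
O\Big(\sum_\rho|v^*_\rho|M_\rho^{-1/2}\Big)=O(k^{-1/2}).
$$

The distance between a finitely supported distribution and a nonzero shift of it is at least its largest atom. Thus $\mu=\max_x\mathbb P_1(D=x\mid T)$ tends to zero in probability.

Let $F(x)=\mathbb P_1(D\le x\mid T)$. Let $\pi$ be the exact $p$-value, that is, the null conditional probability of a count at least as large as the observed $D$. By (17), for every positive integer $h$,

$$
\pi\le\frac{e^{-h}}{F(D-h)}\le\frac{e^{-h}}{F(D)-h\mu}
$$

whenever the last denominator is positive. Also, $\mathbb P_1(F(D)\le\tau)\le\tau$ for every $\tau>0$. Taking first $\tau$ small and then $h$ large shows that $\pi\to0$ in probability. The exact test that rejects when $\pi\le P_F$ therefore has power $1-o(1)$, uniformly over the typical challenges.

*4) Conclusion.* Suppose that a polynomial-time exact test had only finitely many instances of the kind in Theorem 3. Given $(G,f)$, build the instance, simulate data from the alternative, and run the test. It rejects with probability at least $P_F+\epsilon-o(1)$ in the LWE case, and at most $P_F+o(1)$ in the uniform case. This contradicts the LWE assumption.

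For the complete design, add $n\theta^0$ to the alternative. The active logits are unchanged. With probability $1-o(1)$, all passive dyads follow the signs of their logits at $\theta^0$. By step 6 of Appendix A, this event is a union of fibers, and on it the problem is the one just analyzed. The same contradiction follows. ∎
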